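# Certifying Maximal Regions of Attraction on Compact Sets with Polynomials and Shallow Networks of Polylogarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a Lyapunov function must be to certify all but a volume $\delta$ of the maximal region of attraction inside a compact computational domain. Two difficulties suggest that its size must grow like a power of $1/\delta$: 1) the region has corners, cusps and spirals, and 2) trajectories near its boundary converge slowly and are exponentially sensitive. We prove that, for analytic systems of Morse–Smale type in any dimension, a sum-of-squares polynomial of degree $(\log 1/\delta)^{O(1)}$ suffices. So does a Taylor Lyapunov network with one hidden layer of width $(\log 1/\delta)^{O(1)}$. The domain is any compact semialgebraic set, and no transversality is required. The proof approximates an entry time by a rational function and removes the denominator by averaging along the flow. Finally, we show that a horseshoe on the boundary of the region changes the answer. Polynomials, rational functions and piecewise polynomial networks of fixed depth then need size $\delta^{-c}$, whereas polylogarithmically many neurons still suffice for deep networks on hyperbolic systems with a trapping domain.

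## 1 Introduction

A Lyapunov function usually certifies only part of a region of attraction (RoA). To certify more, one raises the degree of a polynomial or the width of a network. Barreau and Bastianello (2024) posed this task on a prescribed compact domain. They introduced Taylor Lyapunov networks and proved that they approximate maximal Lyapunov functions on that domain. Their theorem gives no bound on the size of the network. It also leaves open whether networks are more efficient than polynomials, which is a main reason for using them.

There are two reasons to expect slow convergence.

First, the maximal RoA in a compact domain is not smooth, even for linear systems. A trajectory that grazes the boundary of the domain cuts a cusp out of it. Separatrices add corners and spirals.

Second, certifying all but a volume $\delta$ typically involves trajectories of duration $T\approx\log(1/\delta)$. The flow over that time has a Lipschitz constant of order $e^{cT}$, which is a power of $1/\delta$.

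We show that neither difficulty prevents fast convergence, even for polynomials, when the recurrent dynamics consist of finitely many hyperbolic orbits.

### 1.1 Related works

*Neural Lyapunov functions.* Liu et al. (2025) learn and verify solutions of Zubov's equation. Universal approximation by exact Lyapunov functions is proved by Barreau and Bastianello (2024) for a Hurwitz linearization, and by Liu (2026) for a stable homogeneous leading part. These theorems are qualitative. Grüne (2021) bounds the size of a network in terms of the dimension under a compositional structure, which is a different question from coverage.

*Polynomial Lyapunov functions.* Jones and Peet (2021) prove that polynomial inner approximations converge to the RoA in volume, without a rate. Peet and Papachristodoulou (2012) bound the degree by an exponential of the ratio between the Lipschitz constant and the decay rate. Zhao, Zhao and Gan (2026) show that this order is optimal in the worst case over classes of systems. For the related moment-SOS hierarchies, the rates of Schlosser, Tacchi and Lazarev (2024) are at best algebraic. We know of no faster-than-algebraic coverage rate for a general class of systems.

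*Origin of the tools.* Newman (1964) discovered that rational functions approximate $|x|$ root-exponentially. Beigel, Reingold and Spielman (1995) cleared the denominators of such approximants to represent signs by polynomials. Multivariate results appear in Telgarsky (2017) and Boullé, Herremans and Huybrechs (2023). The geometric subdivision in our appendix follows an idea of Yomdin (2008); see also Binyamini and Novikov (2019). We also use the boundary-value problem of Shilnikov (1967) and the chain argument of Conley (1978). Our lower bound counts oscillations, as do Telgarsky (2016) and Zhao, Zhao and Gan (2026), here on the fractal basin boundaries of McDonald et al. (1985).

### 1.2 Contributions

The main result, Theorem 1, states that a sum-of-squares Lyapunov function of degree $d$ can leave a volume of at most $C\exp(-d^{c})$ uncovered. The constants depend on the system and the domain. The same form of rate holds for shallow Taylor Lyapunov networks. For polynomial systems, the polynomial certificate can be verified exactly in time polylogarithmic in $1/\delta$.

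The proof has two main new steps. Proposition 2 describes the flow up to time $T$ by a semialgebraic set of complexity polynomial in $T$. Proposition 3 and Lemma 5 turn this description into a single function that increases along trajectories.

We then show that chaos can destroy this rate, and that depth can restore it (Theorem 2 and Corollary 3).

### 1.3 Organization and notation

Sections 2 and 3 give the setting. Section 4 studies long trajectories, Section 5 proves the main theorem, and Section 6 treats chaotic boundaries. Sections 7 and 8 discuss examples and open questions.

We write $L_fV=\nabla V\cdot f$, and $\mathcal D^\circ$ for the interior of $\mathcal D$. Positive constants $c,C$ may change from line to line. The parameter $T$ is a sufficiently large integer, and $\mathrm{poly}(T)$ denotes a positive quantity bounded by $T^C$. Constants never depend on $T$ or $\delta$.

## 2 Preliminaries

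Consider
$$\dot x=f(x),\qquad f(0)=0,\tag{1}$$
with flow $\pi(x,t)$. The computational domain $\mathcal D\subset\mathbb R^n$ is compact and semialgebraic, with $0\in\mathcal D^\circ$.

**Assumption 1.** The field $f$ is real-analytic near $\mathcal D$, and $A=Df(0)$ is Hurwitz.

Fix $q(x)=\frac12x^\top Px$ with $P\succ0$ rational and $A^\top P+PA\prec0$. Put $\mathcal E_r=\{q\le r\}$. We scale $P$ so that $\mathcal E_4\subset\mathcal D^\circ$ and $L_fq\le-c_0q$ on $\mathcal E_4$, with $c_0>0$.

The next three definitions follow Barreau and Bastianello (2024).

**Definition 1.** The *maximal RoA in $\mathcal D$* is
$$\mathcal R^*_{\mathcal D}=\{x:\ \pi(x,t)\in\mathcal D^\circ\text{ for all }t\ge0,\ \ \pi(x,t)\to0\}.$$
It is open. Its closure $X$ is compact and forward invariant.

The exit set $\Gamma$ consists of all points of $\partial\mathcal D$ except the smooth boundary points where $f$ points strictly inward.

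**Definition 2.** A *Lyapunov function on $\mathcal D$* is a $C^1$ function $V$ that is positive definite on $\mathcal D$, satisfies $V\ge1$ on $\Gamma$, and satisfies $L_fV<0$ on $\{x\in\mathcal D\setminus\{0\}:V(x)<1\}$.

Such a function certifies $\mathcal R_{\mathcal D}(V)=\{x\in\mathcal D^\circ:V(x)<1\}\subset\mathcal R^*_{\mathcal D}$, because a trajectory from the interior can first reach $\partial\mathcal D$ only in $\Gamma$.

**Definition 3.** A *Taylor Lyapunov network* is a function
$$\hat V(x)=\tfrac12x^\top\hat Px+\sum_{|\alpha|=3}\hat R_\alpha(x)\,x^\alpha,$$
where $\hat P\succ0$, $A^\top\hat P+\hat PA\prec0$, and the remainders $\hat R_\alpha$ are the outputs of a multilayer perceptron with a nonpolynomial activation $\psi\in C^4$.

We use three groups of standard facts.

**(F1) Gevrey functions.** "Gevrey" means of class $2$: on compact sets, $|\partial^\alpha u|\le C^{|\alpha|+1}(\alpha!)^2$. This class contains analytic functions and cutoff functions. It is closed under products, composition and integration over a compact parameter interval. Gevrey fields have Gevrey flows (Komatsu, 1980). On a fixed box, truncating the Chebyshev series of a Gevrey function gives $C^1$ error $e^{-k}$ with degree $O(k^2)$.

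We multiply $f$ by a Gevrey cutoff equal to $1$ near $\mathcal D$. This changes none of the objects above. From now on $f$ is Gevrey on $\mathbb R^n$, $L$-Lipschitz, and supported in the interior of a cube $Y\supset\mathcal D$. The cube is invariant.

**(F2) Semialgebraic sets** (Basu, Pollack and Roy, 2006, Chapters 5, 7 and 14). A set has *complexity* at most $d$ if it is a Boolean combination of sign conditions on at most $d$ real polynomials of degree at most $d$. Let the total number of variables be bounded. Then such polynomials realize $\mathrm{poly}(d)$ sign conditions, and every first-order formula in them defines a set of complexity $\mathrm{poly}(d)$.

**(F3) Polynomial inequalities.** Let $p$ have degree at most $d\ge1$ and satisfy $\max_{[0,1]^n}|p|=1$. Its coefficients are at most $e^{Cd}$, and
$$\operatorname{vol}\{x\in[0,1]^n:|p(x)|\le s\}\le4n\,s^{1/d},\qquad \int_{[0,1]^n}|p|\ge(8d^2)^{-n}.\tag{2}$$
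The first inequality is due to Brudnyi and Ganzburg (1973). The second follows from Markov's inequality, applied in each variable.

## 3 Problem statement

### 3.1 The coverage gap

We measure a Lyapunov function on $\mathcal D$ by
$$\operatorname{gap}(V)=\operatorname{vol}\big(\mathcal R^*_{\mathcal D}\setminus\mathcal R_{\mathcal D}(V)\big).$$

**Remark 1.** Uniform approximation of a Zubov function $W$ has limited resolution. Suppose $W=1$ on a ball in $\mathcal D\setminus\mathcal R^*_{\mathcal D}$, and $|V-W|\le\eta$ on $\mathcal D$ for a polynomial $V$ of degree $d$. Chebyshev's inequality gives $|1-V|\le2\eta$ within distance $c/d^2$ of that ball. In this layer the error $\eta$ is at least a third of $1-W$. Our construction therefore does not approximate a Zubov function.

A model shows what can be done instead. Take $\dot s=1$, $\dot y=0$ on the part of $[-1,1]^2$ where $y\ge-s^2$. The points whose trajectories avoid the parabola are those with $y>0$ or $s>0$. Newman's polynomial $N(y)=\prod_{j=0}^{d-1}(y+e^{-j/\sqrt d})$ satisfies $|N(-y)|\le e^{-\sqrt d}N(y)$ on $[e^{-\sqrt d},1]$ for large $d$. Hence
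$$y\,N(y)^2+s\,N(-y)^2$$
is nondecreasing along trajectories and has the correct sign outside an area $O(e^{-\sqrt d})$.

### 3.2 Problem formulation

An $(\varepsilon,\tau)$*-chain* is a sequence $x_0,\dots,x_m\in X$, with $m\ge1$, such that $\|\pi(x_j,t_j)-x_{j+1}\|<\varepsilon$ for some $t_j\ge\tau$. A point is *chain recurrent* in $X$ if such a chain joins it to itself for all $\varepsilon,\tau>0$.

**Assumption 2.** The chain recurrent set in $X$ is a finite union $O_0=\{0\},O_1,\dots,O_k$ of hyperbolic equilibria and hyperbolic periodic orbits.

Every Morse–Smale system satisfies this assumption. Invariant manifolds need not be transverse to each other or to $\partial\mathcal D$, and nothing is assumed about the dynamics outside $X$.

**Problem 1.** Under Assumptions 1 and 2, bound the degree or width needed for $\operatorname{gap}(V)\le\delta$.

**Problem 2.** Decide whether, without Assumption 2, networks can be much smaller than polynomials.

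## 4 Long trajectories on a computational domain

Assumptions 1 and 2 hold throughout Sections 4 and 5.

### 4.1 The volume of slow and grazing trajectories

**Lemma 1.** *Let $\mathcal N$ be an open set containing the chain recurrent set in $X$. There is a Gevrey function $G$ with $L_fG\le0$ on $X$ and $L_fG\le-1$ on $X\setminus\mathcal N$.*

*Moreover, there is $J$ with the following property. For any trajectory in $X$ and any non-overlapping time intervals of length at least $1$, at most $J$ of the intervals contain a time at which the state is outside $\mathcal N$.*

*Proof:* Let $x\in X\setminus\mathcal N$. For some $\varepsilon,\tau$, the set $\mathcal C$ of endpoints of $(\varepsilon,\tau)$-chains from $x$ does not contain $x$. If $y\in\mathcal C\cup\{x\}$, every point of $X$ at distance less than $\varepsilon$ from $\pi(y,\tau)$ lies in $\mathcal C$. So there is a Gevrey function $h$, with values in $[0,1]$, that equals $0$ on $\pi(\mathcal C\cup\{x\},\tau)$ and $1$ on $X\setminus\mathcal C$.

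The function $G_x=\int_0^\tau h(\pi(\cdot,t))\,dt$ satisfies $L_fG_x=h(\pi(\cdot,\tau))-h$. This is nonpositive on $X$ and equals $-1$ at $x$. By compactness, a finite sum of functions $2G_x$ gives $G$.

By uniform continuity, there is $s\in(0,\frac12]$ such that $L_fG\le-\frac12$ during the $s$ time units before and after any visit to $X\setminus\mathcal N$. Each interval in the statement that contains such a visit lowers $G$ by at least $s/2$. Since $G$ is bounded on $X$, their number is bounded. $\square$

**Lemma 2.** *For each $i\ge1$ there are a neighborhood $\mathcal U_i$ of $O_i$ and an analytic function $b_i\ge0$ on $\mathcal U_i$ such that:*

1. *$c\,b_i\le L_fb_i\le C\,b_i$;*
2. *$\operatorname{vol}\{b_i\le s\}\le C\sqrt s$ for all $s>0$;*
3. *$b_i(x)\ge c\,e^{-2LT}$ whenever $\pi(x,T)\in\mathcal E_4$.*

*Proof:* Let $M$ be a forward invariant local stable manifold of $O_i$, at positive distance from $\mathcal E_4$. It is analytic (see Cabré, Fontich and de la Llave, 2005). It has positive codimension, since otherwise $O_i$ would attract points of $\mathcal R^*_{\mathcal D}$. The function $\varrho=\operatorname{dist}(\cdot,M)^2$ is analytic near $O_i$.

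By hyperbolicity, for some $\tau$ the derivative of $\pi(\cdot,\tau)$ expands the normal bundle of $M$ along $O_i$ by a factor at least $2$. On a small neighborhood we then have
$$\varrho(\pi(x,\tau))\ge2\varrho(x),\qquad c\varrho(x)\le\varrho(\pi(x,t))\le C\varrho(x)\quad(0\le t\le\tau).$$
Set $b_i=\int_0^\tau\varrho(\pi(\cdot,t))\,dt$. Both $b_i$ and $L_fb_i=\varrho(\pi(\cdot,\tau))-\varrho$ are comparable to $\varrho$, which gives 1 and 2.

If $\pi(x,T)\in\mathcal E_4$ and $y\in M$, then $\operatorname{dist}(\mathcal E_4,M)\le e^{LT}\|x-y\|$. This gives 3. $\square$

We take the $\mathcal U_i$ disjoint from each other and from $\mathcal E_4$. Let $d_{\mathcal D}$ be the distance to $\mathbb R^n\setminus\mathcal D$, and define
$$\mathcal R_T=\{x:\ d_{\mathcal D}(\pi(x,t))\ge e^{-T}\text{ for }0\le t\le T,\ \ \pi(x,T)\in\mathcal E_4\}.$$
For large $T$ we have $\mathcal E_4\subset\mathcal R_T\subset\mathcal R^*_{\mathcal D}$.

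**Proposition 1.** $\operatorname{vol}(\mathcal R^*_{\mathcal D}\setminus\mathcal R_T)\le Ce^{-cT}$.

*Proof:* We treat the two ways of failing to lie in $\mathcal R_T$.

*Slow trajectories.* Apply Lemma 1 to a union of neighborhoods $\mathcal N_i$ of the $O_i$, with $\mathcal N_0\subset\mathcal E_4$ and $\overline{\mathcal N_i}\subset\mathcal U_i$. Fix a large constant $\Lambda$. For large $s$, put $s_j=s/\Lambda^j$.

Let $x\in X$ with $\pi(x,s)\notin\mathcal E_4$. During one of the intervals $[s_{j+1},s_j]$, $0\le j\le J$, its trajectory stays in a single $\mathcal N_i$. Since $\mathcal E_4$ is forward invariant, $i\ge1$. Lemma 2 gives
$$b_i(\pi(x,s_{j+1}))\le Ce^{-c(\Lambda-1)s_{j+1}}.$$
The flow over time $t$ changes volumes by a factor at most $e^{nL|t|}$. For given $i,j$, these points therefore have volume at most $C\exp\big((nL-c(\Lambda-1)/2)s_{j+1}\big)$. For $\Lambda$ large enough, summing over $i,j$ gives
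$$\operatorname{vol}\{x\in X:\pi(x,s)\notin\mathcal E_4\}\le Ce^{-cs}.\tag{3}$$

*Grazing trajectories.* Let $\gamma(x)=\min_{0\le t\le1}d_{\mathcal D}(\pi(x,t))$. This function is continuous. It is subanalytic, because trajectories from its support stay in $\mathcal D$ for $0\le t\le1$, where the flow is analytic.

The Łojasiewicz inequality (Bierstone and Milman, 1988) gives $\operatorname{dist}(x,\{\gamma=0\})\le C\gamma(x)^a$ for some $a>0$. Thus $\{0<\gamma<r\}$ lies within $Cr^a$ of $\partial\{\gamma>0\}$. That boundary is a compact subanalytic set of dimension less than $n$, so $\operatorname{vol}\{0<\gamma<r\}\le Cr^a$.

*Conclusion.* Take $s=\kappa T$ with $\kappa>0$ small. If $x\in\mathcal R^*_{\mathcal D}\setminus\mathcal R_T$, then either $\pi(x,s)\notin\mathcal E_4$, or $0<\gamma(\pi(x,j))<e^{-T}$ for an integer $0\le j\le s$. The total volume is at most $Ce^{-cs}+C(s+1)e^{nLs-aT}$. $\square$

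### 4.2 A semialgebraic description of the flow

Near a saddle, a long trajectory depends very sensitively on its initial point. It depends mildly on its stable coordinate at entry and its unstable coordinate at exit. The following result exploits this.

**Proposition 2.** *There is a set $Z\subset\mathbb R^n\times[0,T]\times\mathbb R^n$ of complexity $\mathrm{poly}(T)$ such that:*

1. *$(x,t,\pi(x,t))\in Z$ for all $x\in X$ and $t\in[0,T]$;*
2. *$\|y-\pi(x,t)\|\le e^{-T^2}$ for all $(x,t,y)\in Z$.*

*Proof:* Call $(x,t,\pi(x,t))$ an exact triple.

*Passages.* Fix $i$. If $O_i$ is an equilibrium, let $F$ be the time-one map and let $r\equiv1$. Otherwise, let $F$ be the Poincaré map of a small affine section and let $r$ be the return time. In affine coordinates $z=(u,v)$ centered at the fixed point,
$$F(z)=(A_su+g_s(z),\ A_uv+g_u(z)),\qquad g_s,g_u=O(\|z\|^2).$$
Choose Euclidean norms with $\|A_s\|,\|A_u^{-1}\|\le\lambda<1$, extend them to complex vectors, and use $\max(\|u\|,\|v\|)$ as the norm of $z$. Choose $\rho$ so that $F$ and $r$ are holomorphic near the closed complex ball of radius $\rho$, and $g_s,g_u$ are $\frac{1-\lambda}2$-Lipschitz on it.

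For $m\ge1$ and $(\xi,\zeta)$ in this ball, consider
$$u_0=\xi,\quad u_{j+1}=A_su_j+g_s(z_j),\qquad v_m=\zeta,\quad v_j=A_u^{-1}(v_{j+1}-g_u(z_j)).$$
The right-hand sides define a $\frac{1+\lambda}2$-contraction of the set of sequences $(z_0,\dots,z_m)$ in the ball, for the supremum norm. Its fixed point is the unique orbit segment of $F$ in the ball with $u_0=\xi$ and $v_m=\zeta$. As a uniform limit of iterates, it is holomorphic in $(\xi,\zeta)$ and real for real data. Hence
$$\Psi_{i,m}(\xi,\zeta)=\Big(z_0,\ \sum_{j<m}r(z_j),\ z_m\Big)$$
is holomorphic and bounded by $Cm$ on a ball that does not depend on $m$.

Its values at real data of norm at most $\rho/2$ are exact triples, which we call *passages*. They include all real orbit segments of $F$ in the ball of radius $\rho/2$. On that ball, the Taylor polynomial of $\Psi_{i,m}$ of degree $d$ has error at most $Cm2^{-d}$.

*Decomposition.* Fix $\tau_*\ge1$ larger than twice every return time. A *flight* is an exact triple with $x\in Y$ and $0\le t\le\tau_*$.

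Choose disjoint neighborhoods $\mathcal N_i$ of the $O_i$ as follows. For an equilibrium, $\mathcal N_i$ lies in the ball of radius $\rho/2$. For a periodic orbit, $\mathcal N_i$ meets the section only in that ball, and each of its points reaches that ball within time $\tau_*$. Every trajectory segment in $\mathcal N_i$ then consists of a flight, at most one passage, and another flight.

Cut a trajectory in $X$ into unit time intervals and a shorter remainder. By Lemma 1, all but $J$ of the unit intervals are spent in $\bigcup\mathcal N_i$. They form at most $J+1$ runs, each in a single $\mathcal N_i$. So every triple in item 1 is a concatenation of $J'$ flights and passages with $m\le CT$. The number $J'$ is independent of $T$; we pad with flights of duration zero.

*Elimination.* Approximate the maps $\Psi_{i,m}$ with $m\le CT$, and the map $(x,t)\mapsto(x,t,\pi(x,t))$ that parametrizes flights, by polynomials of degree $\mathrm{poly}(T)$ with error at most $e^{-3T^2}$. Let $Z_0$ be the set of triples with $0\le t\le T$ that lie within $e^{-3T^2}$ of one of the resulting polynomial images.

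By (F2), $Z_0$ has complexity $\mathrm{poly}(T)$. It contains all the flights and passages needed above. Each of its elements is within $2e^{-3T^2}$ of an exact triple, so Grönwall's inequality gives $\|y-\pi(x,t)\|\le e^{-2T^2}$ on $Z_0$.

Let $Z$ consist of the triples $(x_0,\sum_j t_j,x_{J'})$ such that $\sum_jt_j\le T$ and $(x_{j-1},t_j,x_j)\in Z_0$ for $1\le j\le J'$. This formula has a bounded number of variables, so $Z$ has complexity $\mathrm{poly}(T)$. Item 1 holds by the decomposition. The accumulated error is at most $J'e^{LT}e^{-2T^2}$, which gives item 2. $\square$

## 5 Lyapunov Functions of Polylogarithmic Size

### 5.1 Two approximation tools

**Definition 4.** A family $u=u_T$ of $C^1$ functions on a fixed box is *tame* if $\|u\|_{C^1}\le e^{\mathrm{poly}(T)}$ and, for each fixed $a$, it is within $e^{-T^a}$ in $C^1$ of a polynomial of degree $\mathrm{poly}(T)$. The exponent in the degree may depend on $a$.

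**Lemma 3.** *The following families are tame:*

1. *a fixed Gevrey function;*
2. *$\Pi(u_1,\dots,u_l)$, where $l$ is fixed, the $u_j$ are tame, and $\Pi$ is a polynomial of degree $\mathrm{poly}(T)$ with coefficients at most $e^{\mathrm{poly}(T)}$;*
3. *$g(u)$, where $g$ is a fixed Gevrey function and $u$ is tame and uniformly bounded;*
4. *the integral of a tame family over one of its variables.*

*Proof:* Item 1 is (F1), and item 4 is immediate. In item 2, the polynomial $\Pi$ and its first two derivatives are bounded by $e^{\mathrm{poly}(T)}$ on the relevant range. Replacing the $u_j$ by approximants therefore multiplies their errors by at most $e^{\mathrm{poly}(T)}$, which is absorbed by increasing $a$. For item 3, approximate $g$ in $C^1$ by (F1), bound the coefficients by (F3), and apply item 2. $\square$

The second tool is a version of Newman's theorem that is uniform in the complexity.

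**Lemma 4.** *Let $d$ be large and $\varepsilon\ge e^{-d}$. Let $\varphi,\tilde\varphi:Y\to[-3,3]$, where the graph of $\tilde\varphi$ has complexity at most $d$. Suppose that $|\tilde\varphi(x')-\varphi(x)|\le\varepsilon$ whenever $\|x-x'\|\le e^{-d}$. Then there are polynomials $\Phi,Q$ of degree $\mathrm{poly}(d)$ such that*
$$e^{-\mathrm{poly}(d)}\le Q\le1,\qquad|\Phi/Q-\varphi|\le3\varepsilon\qquad\text{on }Y.$$

*Proof:* See Appendix A. $\square$

### 5.2 Removing the denominator

We apply Lemma 4 to the time at which a trajectory enters an invariant set. The numerator $\Phi$ has essentially the right sign, but it may oscillate rapidly along trajectories. Averaging along the flow removes the oscillation. It barely moves the zero set, because an entry time decreases at exactly unit speed.

**Proposition 3.** *There are a tame function $H$ on $Y$ and an integer $m=\mathrm{poly}(T)$ such that:*

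1. *if $H(x)\ge0$, then $x\in\mathcal R^*_{\mathcal D}$ and $\pi(x,T)\in\mathcal E_4$;*
2. *$H\ge e^{-\mathrm{poly}(T)}$ on $\mathcal R_{T-1}$;*
3. *$L_fH+6mH\ge e^{-\mathrm{poly}(T)}$ on $\{H\ge0\}$.*

*Proof:* Put $\varepsilon=e^{-2T}$.

*i) A strictly invariant set.* Let $K=\{\mu\ge0\}$, where
$$\mu(x)=\min\Big\{\min_{0\le t\le T}\big[d_{\mathcal D}(\pi(x,t))-\varepsilon(1+t)\big],\ \ 4-q(\pi(x,T))\Big\}.$$
Points of $K$ satisfy the conclusion of item 1. On bounded sets, $\mu$ is $Ce^{LT}$-Lipschitz. We claim that
$$\mu(\pi(x,h))\ge\varepsilon h\qquad(x\in K,\ 0\le h\le1).\tag{4}$$
If $t+h\le T$, then $d_{\mathcal D}(\pi(x,t+h))\ge\varepsilon(1+t+h)$. If $t+h>T$, the state lies in $\mathcal E_4$, where $d_{\mathcal D}\ge c\ge\varepsilon(2+T)$. Finally, $q(\pi(x,T+h))\le4e^{-c_0h}\le4-\varepsilon h$. This proves (4), so $K$ is forward invariant.

Let $\sigma(x)=\inf\{t\in\mathbb R:\pi(x,t)\in K\}\in[-\infty,\infty]$. Then $K=\{\sigma\le0\}$ and $\sigma(\pi(x,t))=\sigma(x)-t$. Let $\varphi$ be $\sigma$ clipped to $[-3,3]$.

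If $x\in\mathcal R_{T-1}$, the trajectory of $\pi(x,-7\varepsilon)$ has $d_{\mathcal D}\ge e^{-T}\ge\varepsilon(1+T)$ and lies in $\mathcal E_4$ at time $T$. Hence
$$\sigma\le-7\varepsilon\quad\text{on }\mathcal R_{T-1}.\tag{5}$$

*ii) A rational entry time.* Take $Z$ from Proposition 2. Let $S$ be the set of $x$ such that, for every $t\in[0,T]$, some $y$ satisfies
$$(x,t,y)\in Z,\qquad d_{\mathcal D}(y)\ge\varepsilon(1+t)+\varepsilon^3,\qquad t=T\Rightarrow q(y)\le4-\varepsilon^3.$$
The two items of Proposition 2 give $\{\mu\ge\varepsilon^3\}\subset S\subset K$.

Let $p$ be a polynomial map of degree $\mathrm{poly}(T)$ within $e^{-T^2}$ of $\pi$ on $Y\times[-3,3]$, and put
$$\tilde\varphi(x)=\inf\big(\{t\in[-3,3]:p(x,t)\in S\}\cup\{3\}\big).$$
By (F2), its graph has complexity $\mathrm{poly}(T)$. Let $\|x-x'\|\le e^{-T^2}$.

- Suppose $\pi(x,t)\in K$ with $-3\le t\le3-\varepsilon$. By (4), $\mu(\pi(x,t+\varepsilon))\ge\varepsilon^2$. The point $p(x',t+\varepsilon)$ is within $Ce^{-T^2}$ of $\pi(x,t+\varepsilon)$, so it lies in $S$.
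- Suppose $p(x',t)\in S$. By (4), $\mu\ge\varepsilon^2$ at $\pi(p(x',t),\varepsilon)$. The point $\pi(x,t+\varepsilon)$ is within $Ce^{-T^2}$ of it, so it lies in $K$.

Thus $|\tilde\varphi(x')-\varphi(x)|\le\varepsilon$. Apply Lemma 4 with $T^2\le d=\mathrm{poly}(T)$, and add $3\varepsilon Q$ to $\Phi$. On $Y$ we obtain
$$0\le\Phi/Q-\varphi\le6\varepsilon,\qquad e^{-\mathrm{poly}(T)}\le Q\le1.\tag{6}$$

*iii) Averaging.* Let $k(t)=t^m(1-t)^m$. For $x\in Y$, abbreviate
$$Q_t=Q(\pi(x,t)),\qquad e_t=-\frac{\Phi}{Q}(\pi(x,t))-t,$$
and define
$$\bar Q(x)=\int_0^1k(t)Q_t\,dt,\qquad H(x)=\int_0^1k(t)Q_t\,e_t\,dt.$$
The integrand of $H$ is a polynomial in $t$ and $\pi(x,t)$. By Lemma 3, $H$ is tame whenever $m=\mathrm{poly}(T)$.

On $[\frac14,\frac34]$ we have $|k'|\le\frac83mk$. On the rest of $[0,1]$ we have $|k'|\le m(3/16)^{m-1}$. Also $\int_0^1k\ge4^{-m}/(2m+1)$. By (6), we can therefore choose $m=\mathrm{poly}(T)$ such that
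$$\int_0^1|k'(t)|Q_t\,dt\le3m\bar Q,\qquad\bar Q\ge e^{-\mathrm{poly}(T)}.$$
A change of variable gives $H(\pi(x,s))=\int_s^{1+s}k(t-s)Q_t(e_t+s)\,dt$. Differentiating at $s=0$ yields
$$L_fH=\bar Q-\int_0^1k'(t)Q_te_t\,dt\ \ge\ \bar Q\Big(1-3m\max_{0\le t\le1}|e_t|\Big).\tag{7}$$

*iv) Conclusion.* The ratio $H/\bar Q$ is a weighted mean of the $e_t$. By (6), there are three cases.

- If $\sigma(x)>0$, then $\varphi(\pi(x,t))+t>0$. So every $e_t$ is negative and $H(x)<0$.
- If $-2\le\sigma(x)\le0$, then $-\sigma(x)-6\varepsilon\le e_t\le-\sigma(x)$.
- If $\sigma(x)<-2$, then $\varphi(\pi(x,t))+t\in[-3,-2]$. So $\frac32\le e_t\le3$.

The first case gives $\{H\ge0\}\subset K$, which is item 1. With (5), the other two give $H\ge\varepsilon\bar Q$ on $\mathcal R_{T-1}$, which is item 2.

They also give $\max_t|e_t|\le2H/\bar Q+6\varepsilon$ on $\{H\ge0\}$. By (7), on that set
$$L_fH+6mH\ge(1-18m\varepsilon)\bar Q\ge\bar Q/2.\qquad\square$$

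### 5.3 The main theorem

The term $6mH$ will be absorbed by a weight that grows along trajectories.

**Lemma 5.** *There is a tame function $B\ge e^{-\mathrm{poly}(T)}$ on $Y$ such that $L_fB\ge c_1B$ on $\{H\ge0,\ q\ge1\}$, where $c_1>0$ is independent of $T$.*

*Proof:* For $i\ge1$, choose Gevrey cutoffs $\chi_i,\tilde\chi_i$ with values in $[0,1]$ and compact support in $\mathcal U_i$. Let $\tilde\chi_i=1$ on an open neighborhood $\mathcal N_i$ of $O_i$, and let $\chi_i=1$ near the support of $\tilde\chi_i$. Put $\mathcal N_0=\{q<1\}$, and take $G$ from Lemma 1 for $\bigcup_{i\ge0}\mathcal N_i$. Define
$$\beta_i=\chi_ib_i+e^{-T^2\tilde\chi_i},\qquad B=e^{-T^3G}\prod_{i\ge1}\beta_i.$$
The exponentials are integer powers of fixed Gevrey functions. So $B$ is tame, and $B\ge e^{-\mathrm{poly}(T)}$.

We have $|L_f\beta_i|\le CT^2\beta_i$ everywhere. On the support of $\tilde\chi_i$ this follows from Lemma 2. Elsewhere $\beta_i\ge1$ and $|L_f\beta_i|\le C$.

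Let $H(x)\ge0$ and $q(x)\ge1$, so that $x\in X$. If $x$ lies in no $\mathcal N_i$, then $L_f\log B\ge T^3-CT^2\ge1$.

Otherwise $x\in\mathcal N_i$ with $i\ge1$. The other factors $\beta_j$ equal $1$ near $x$, and $L_fG\le0$. Since $\pi(x,T)\in\mathcal E_4$, Lemma 2 gives $b_i(x)\ge e^{-T^2}$. Therefore $L_f\beta_i\ge cb_i\ge\frac c2\beta_i$. $\square$

Next we attach the quadratic term. Fix nondecreasing Gevrey functions $\theta,\chi$ on $\mathbb R$. Let $\theta(s)=s/4$ for $s\le2$ and $\theta(s)=1$ for $s\ge3$. Let $\chi(s)=0$ for $s\le1$ and $\chi(s)=1$ for $s\ge2$.

**Lemma 6.** *Let $0<\eta\le1/T$ and $\|U\|_{C^1(Y)}\le1/T$. Suppose $U\ge\eta$ on $\mathcal E_4$, and $L_fU\ge\eta$ on $\{U\ge0,\ q\ge1\}$. Put*
$$W=(1+\eta/2)\big(\theta(q)-\chi(q)U\big).$$
*Let $V\in C^1(Y)$ satisfy*
$$|V-W|+|L_fV-L_fW|\le\eta^2q\quad\text{on }Y.\tag{8}$$
*Then, on $Y$, the function $V$ is positive definite, $L_fV<0$ on $\{V\le1\}\setminus\{0\}$, and*
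$$\{U\ge\eta\}\subset\{V<1\}\subset\{V\le1\}\subset\{U\ge0\}.$$

*Proof:* Write $W_0=\theta(q)-\chi(q)U$. On $\mathcal E_1$ we have $W_0=q/4$, so $V\ge q/5$ and $L_fV\le-c_0q/5$. Outside $\mathcal E_1$ we have $W_0\ge1/8$, so $V>0$. Also $V(0)=0$ by (8).

If $U\ge\eta$, then $W_0\le1-\eta$. Hence $V\le1-\eta/2+C\eta^2<1$.

If $V\le1$, then $W_0\le(1+C\eta^2)/(1+\eta/2)\le1$. Either the point lies in $\mathcal E_4$, or $W_0=1-U$ there. In both cases $U\ge0$.

It remains to check the decrease where $V\le1$ and $q\ge1$. For $q\le2$ we have $L_fW_0\le-c_0/4+C/T\le-\eta$. For $q\ge2$ we have $L_fW_0=\theta'(q)L_fq-L_fU\le-\eta$. Thus $L_fV\le-\eta+C\eta^2<0$. $\square$

We can now solve Problem 1.

**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C=C(f,\mathcal D)$ with the following property. For every $\delta\in(0,\frac12)$ there is a polynomial $w$ such that the sum of squares $V=q\,w^2$ is a Lyapunov function on $\mathcal D$, satisfies $V>1$ on $\partial\mathcal D$, and has*
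$$\operatorname{gap}(V)\le\delta,\qquad\deg V\le C(\log1/\delta)^C.$$
*More precisely, for every large $T$ one can achieve $\mathcal R_{\mathcal D}(V)\supset\mathcal R_{T-1}$ with degree $\mathrm{poly}(T)$ and rational coefficients of $\mathrm{poly}(T)$ bits.*

*Proof:* Let $l=\lceil6m/c_1\rceil$ and $U=\kappa HB^l$. Choose $\kappa=e^{-\mathrm{poly}(T)}$ so that $\|U\|_{C^1}\le1/T$. The function $U$ is tame and has the sign of $H$. On $\{U\ge0,\ q\ge1\}$, Proposition 3 and Lemma 5 give
$$L_fU=\kappa B^l\Big(L_fH+lH\frac{L_fB}{B}\Big)\ge\kappa B^l(L_fH+6mH)\ge e^{-\mathrm{poly}(T)}.$$
Likewise $U\ge e^{-\mathrm{poly}(T)}$ on $\mathcal R_{T-1}\supset\mathcal E_4$. So Lemma 6 applies with some $\eta=e^{-\mathrm{poly}(T)}$ for which $U\ge\eta$ on $\mathcal R_{T-1}$.

The functions $\theta(q)/q$ and $\chi(q)/q$ are constant near the origin, hence Gevrey. Thus $W/q$ is tame. Its values lie in a fixed compact subinterval of $(0,\infty)$, so $\sqrt{W/q}$ is tame by Lemma 3.

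Choose a polynomial $w$ of degree $\mathrm{poly}(T)$ such that $\Delta=w^2-W/q$ satisfies $\|\Delta\|_{C^1(Y)}\le\eta^3$. By (F3) and rounding, its coefficients can be taken dyadic with $\mathrm{poly}(T)$ bits. Since $V-W=q\Delta$ and $|L_fq|\le Cq$, the left side of (8) is at most $C\eta^3q$.

By Lemma 6, $V$ is positive definite on $\mathcal D$ and strictly decreasing on $\{V\le1\}\setminus\{0\}$. Moreover,
$$\mathcal R_{T-1}\subset\{x\in Y:V<1\}\subset\{x\in Y:V\le1\}\subset\mathcal R^*_{\mathcal D}\subset\mathcal D^\circ.$$
In particular $V>1$ on $\partial\mathcal D$. By Proposition 1, some $T=O(\log1/\delta)$ gives $\operatorname{gap}(V)\le\delta$. $\square$

**Corollary 1.** *Under the same assumptions, let $\psi$ be smooth and not a polynomial, for instance $\tanh$. There is a Taylor Lyapunov network with one hidden layer of at most $C(\log1/\delta)^C$ neurons that is a Lyapunov function on $\mathcal D$ with gap at most $\delta$.*

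*Proof:* Write $V=w(0)^2q+\sum_{|\alpha|=3}R_\alpha x^\alpha$, where the $R_\alpha$ are polynomials of degree at most $d=\deg V$. We use the argument of Mhaskar (1996).

Choose $b$ with $\psi^{(j)}(b)\ne0$ for all $j\le d$. For $|\beta|\le d$,
$$\psi^{(|\beta|)}(b)\,x^\beta=\partial_v^\beta\,\psi(v\cdot x+b)\big|_{v=0}.$$
Replace these derivatives by finite differences on the grid $v\in h\{0,\dots,d\}^n$. As $h\to0$, networks with $(d+1)^n$ neurons converge in $C^1(Y)$ to $(R_\alpha)_\alpha$.

An error $s$ in the remainders changes $V$ and $L_fV$ by at most $Csq$. So (8) still holds for small $h$, and Lemma 6 gives the same inclusions. $\square$

**Corollary 2.** *Suppose, in addition, that $f$ is polynomial and that $f$ and $\mathcal D$ are defined over $\mathbb Q$. Then the Lyapunov conditions for the polynomial of Theorem 1 can be verified exactly with $C(\log1/\delta)^C$ bit operations.*

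*Proof:* Positivity, decrease and $V>1$ on $\partial\mathcal D$ are first-order sentences in a fixed number of variables. Such sentences are decidable in time polynomial in the degrees and bit lengths (Basu, Pollack and Roy, 2006, Chapter 14). $\square$

## 6 Chaotic Boundaries and the Role of Depth

We now keep Assumption 1 and drop Assumption 2.

**Assumption 3.** The set $\mathcal D^\circ$ contains a hyperbolic periodic orbit $O$ with exactly one unstable multiplier, a transverse homoclinic orbit of $O$, and a trajectory that tends to $O$ as $t\to-\infty$ and to $0$ as $t\to\infty$.

**Theorem 2.** *Under Assumptions 1 and 3, there are $c,a>0$ with the following property. If a measurable set $S\subset\mathcal R^*_{\mathcal D}$ meets every line in at most $\nu\ge1$ intervals, then*
$$\operatorname{vol}(\mathcal R^*_{\mathcal D}\setminus S)\ge c\,\nu^{-a}.$$
*Consequently, a polynomial or rational Lyapunov function with gap at most $\delta$ has degree at least $c\,\delta^{-1/a}$. A Taylor Lyapunov network with $\ell$ hidden layers and a fixed activation made of finitely many polynomial pieces needs width at least $c_\ell\,\delta^{-1/(a\ell)}$.*

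*Proof:* Membership in $\mathcal R^*_{\mathcal D}$ is constant along trajectory segments in $\mathcal D^\circ$.

*Doubling of arcs.* Take a small section at a point of $O$, with Poincaré map $F$. Choose coordinates $(u,v)$, with $v\in\mathbb R$, in which the local stable and unstable manifolds are $\{v=0\}$ and $\{u=0\}$. Fix a small $\rho$. An *$\eta$-arc* is the graph of a function $u(v)$, $|v|\le\rho$, of $C^1$ norm at most $\eta$.

We use the inclination lemma (Palis and de Melo, 1982, Chapter 2) in its uniform form. Consider arcs near the fixed point that cross $\{v=0\}$, with uniformly bounded slope over a common interval of $v$. Then one iterate of $F$ maps a subarc of each of them onto an $\eta$-arc. The subarcs can be taken arbitrarily close to the crossings, and the intermediate iterates stay near $O$.

The segment $\{u=0,\ |v|<\rho\}$ contains a point $z_1$ of the homoclinic orbit and a point $z_2\in\mathcal R^*_{\mathcal D}$. For small $\eta$, every $\eta$-arc has two properties.

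1. It contains a point outside $\mathcal R^*_{\mathcal D}$, at $v=0$. Near $z_2$, it contains a subarc of length at least $c$ inside $\mathcal R^*_{\mathcal D}$.
2. It contains two disjoint subarcs, each carried onto an $\eta$-arc along trajectories in $\mathcal D^\circ$ by one of two fixed smooth maps.

For the first subarc in property 2, apply the inclination lemma at $v=0$. For the second, follow the homoclinic orbit from $z_1$ back to $\{v=0\}$. The resulting crossing is transverse, uniformly over $\eta$-arcs, so the lemma applies again.

*Counting.* Near $O$, choose a box of parallel straight segments transverse to its stable manifold. Project each segment onto the section along the flow. By the inclination lemma, a fixed smooth map carries part of each segment onto an $\eta$-arc.

Apply property 2 repeatedly, and then property 1. For every $j$, each segment contains $2^j$ disjoint intervals. Each interval contains a point outside $\mathcal R^*_{\mathcal D}$ and a subinterval of length at least $cC^{-j}$ inside $\mathcal R^*_{\mathcal D}$.

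A component of $S$ on the segment cannot meet three of these intervals, since it would contain the middle one. Choose $2\nu<2^j\le4\nu$. Then $S$ misses one of the intervals entirely, and Fubini's theorem gives the volume bound.

*Consequences.* For degree $d$, the set $\mathcal R_{\mathcal D}(V)$ has $\nu\le Cd$. Along a line, each layer of width $N$ multiplies the number of polynomial pieces by at most $C_\ell N$, and the degrees remain bounded in terms of $\ell$. Hence $\nu\le C_\ell N^\ell$. $\square$

A deep network can avoid this bound by iterating the flow.

**Proposition 4.** *Let Assumption 1 hold and let $\Gamma=\emptyset$. For any nonpolynomial $\psi\in C^4$, there is a Taylor Lyapunov network with $\mathrm{poly}(T)$ neurons that is a Lyapunov function on $\mathcal D$ and certifies every $x\in\mathcal D^\circ$ with $\pi(x,T)\in\mathcal E_4$.*

*Proof:* Let $\omega$ be a Gevrey function with values in $[0,1]$, equal to $1$ on $\mathcal E_{1/2}$ and to $0$ on $\{q\ge1\}$. Choose an integer $t_0\ge1$ with $\pi(\mathcal E_4,t_0)\subset\mathcal E_{1/2}$. Put $T'=T+2t_0+1$ and
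$$U(x)=\eta\Big(\int_0^{T'}\omega(\pi(x,t))\,dt-t_0\Big),$$
where $\eta=e^{-CT}$ is chosen so that $\|U\|_{C^1}\le1/T$.

If $\pi(x,T)\in\mathcal E_4$, then $U(x)\ge\eta$. If $U(x)\ge0$, the trajectory enters $\mathcal E_1$ by time $T'-t_0$, so $L_fU(x)=\eta(1-\omega(x))$. Thus Lemma 6 applies. Since $\Gamma$ is empty, it suffices to find a network satisfying (8).

As in Barreau and Bastianello (2024), write $W=\frac{1+\eta/2}4q+\sum_\alpha R_\alpha x^\alpha$ with
$$R_\alpha=\frac{x^\alpha}{\sum_{|\beta|=3}x^{2\beta}}\Big(W-\tfrac{1+\eta/2}4q\Big)=(1+\eta/2)(g_\alpha+\tilde g_\alpha U).$$
Here $g_\alpha,\tilde g_\alpha$ are fixed Gevrey functions that vanish on $\mathcal E_1$. The integral in $U$ equals $\sum_{j<T'}\Omega(F^j(x))$, where $F=\pi(\cdot,1)$ and $\Omega=\int_0^1\omega(\pi(\cdot,t))\,dt$.

Replace $F,\Omega,g_\alpha,\tilde g_\alpha$ by polynomials of degree $O(T^4)$ with $C^1$ error $e^{-T^2}$ on a larger cube. The original maps have bounded second derivatives, so the discrete Grönwall inequality shows that $R_\alpha$ changes by at most $e^{CT-T^2}$ in $C^1$. The new remainders are computed with $\mathrm{poly}(T)$ additions and multiplications.

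If $\psi''(b)\ne0$, then
$$\frac{\psi(b+hs)+\psi(b-hs)-2\psi(b)}{h^2\psi''(b)}\longrightarrow s^2$$
locally in $C^1$ as $h\to0$. Products and the identity are linear combinations of squares of affine functions. So networks with $\mathrm{poly}(T)$ neurons approximate this computation arbitrarily well in $C^1$, and (8) follows. $\square$

This solves Problem 2.

**Corollary 3.** *Let Assumptions 1 and 3 hold, let $\Gamma=\emptyset$, and let the chain recurrent set in $\mathcal D$ be hyperbolic. Take $\psi(s)=\max(s,0)^5$. Then Taylor Lyapunov networks reach gap $\delta$ with $C(\log1/\delta)^C$ neurons. Networks of any fixed depth, polynomials and rational functions all need size at least $c\,\delta^{-c}$.*

*Proof:* By the spectral decomposition, the chain recurrent set is a finite union of basic sets. Apart from the origin, those that meet $X$ are not attractors. For each of them, the volume of points that stay in a small neighborhood during $[0,t]$ decays exponentially in $t$ (Bowen and Ruelle, 1975; for equilibria, Lemma 2).

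The proof of (3) uses only this fact and Lemma 1, whose proof does not need Assumption 2. Hence (3) holds. Proposition 4 gives the upper bound, and Theorem 2 gives the lower bounds. $\square$

## 7 Examples and Discussion

### 7.1 Globally stable systems

If $\mathcal D$ lies in the basin of the origin, only the origin is chain recurrent in $X$. Theorem 1 therefore applies to every globally asymptotically stable analytic system with a Hurwitz linearization, on every compact semialgebraic domain. An example is $\dot x_1=-x_1+x_1x_2$, $\dot x_2=-x_2$, the first benchmark of Barreau and Bastianello (2024).

### 7.2 Systems with an energy function

Suppose a continuous function decreases strictly along every nonconstant trajectory, and $\mathcal D$ contains finitely many equilibria. Then only equilibria are chain recurrent (Benaïm, 1999, Proposition 6.4). Theorem 1 applies when they are hyperbolic. This covers analytic gradient systems and fully damped mechanical systems with nondegenerate potentials, including the generator model $\dot x_1=x_2$, $\dot x_2=-\sin x_1-5x_2$.

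### 7.3 Van der Pol oscillator

The time-reversed Van der Pol oscillator has one limit cycle, which is hyperbolic for every positive value of its parameter. Theorem 1 applies for each such value, even if the cycle crosses or touches $\partial\mathcal D$.

### 7.4 A chaotic system

The hypotheses of Corollary 3 can be met in $\mathbb R^3$. Suspend Smale's horseshoe map of a disc in a solid torus, with the field pointing inward. Slow the flow near the attracting periodic orbit until a saddle and a sink appear on it, and place the origin at the sink. After a small perturbation, the unstable manifold of a periodic orbit of the horseshoe meets the basin of the sink. All the hypotheses are $C^1$-open, so they also hold for nearby polynomial fields.

### 7.5 Scope

The constants in Theorem 1, including the exponent, depend on the system and the domain, and we have not optimized them. They are not uniform in the dimension or the stiffness. The theorem is therefore consistent with the worst-case bounds of Zhao, Zhao and Gan (2026).

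The margins of our certificates can be as small as $\exp(-(\log1/\delta)^C)$. Exact arithmetic handles this, as Corollary 2 shows, but fixed-precision training may not. We make no claim about gradient descent, or about the degree of sum-of-squares multipliers for the decrease condition.

## 8 Conclusion and Perspectives

For analytic systems of Morse–Smale type, polynomials and shallow Taylor Lyapunov networks of polylogarithmic size certify almost all of the maximal RoA in a compact domain. Grazing trajectories, corners and slow passages near saddles do not force an algebraic rate. A horseshoe on the boundary can force one, and deep networks can then be exponentially smaller.

Three questions remain. The first is the optimal exponent in Theorem 1, already in the plane. The second is whether a training loss adapted to very small margins can find these certificates. The third is whether their decrease has sum-of-squares proofs of comparable degree.

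## References

Barreau, M. and Bastianello, N. (2024). Learning maximal regions of attraction on compact sets using Taylor Lyapunov networks. arXiv:2408.17246.

Basu, S., Pollack, R. and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. *J. Comput. Syst. Sci.* 50.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.

Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.

Binyamini, G. and Novikov, D. (2019). Complex cellular structures. *Ann. of Math.* 190.

Boullé, N., Herremans, A. and Huybrechs, D. (2023). Multivariate rational approximation of functions with curves of singularities. arXiv:2312.13202.

Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* 29.

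Brudnyi, Yu. and Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7.

Cabré, X., Fontich, E. and de la Llave, R. (2005). The parameterization method for invariant manifolds III. *J. Differential Equations* 218.

Conley, C. (1978). *Isolated Invariant Sets and the Morse Index*. AMS.

Grüne, L. (2021). Computing Lyapunov functions using deep neural networks. *J. Comput. Dyn.* 8.

Jones, M. and Peet, M. M. (2021). Converse Lyapunov functions and converging inner approximations to maximal regions of attraction of nonlinear systems. arXiv:2103.12825.

Komatsu, H. (1980). Ultradifferentiability of solutions of ordinary differential equations. *Proc. Japan Acad. Ser. A* 56.

Liu, J. (2026). Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290.

Liu, J., Meng, Y., Fitzsimmons, M. and Zhou, R. (2025). Physics-informed neural network Lyapunov functions: PDE characterization, learning, and verification. *Automatica* 175.

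McDonald, S., Grebogi, C., Ott, E. and Yorke, J. (1985). Fractal basin boundaries. *Physica D* 17.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Math. J.* 11.

Palis, J. and de Melo, W. (1982). *Geometric Theory of Dynamical Systems*. Springer.

Peet, M. M. and Papachristodoulou, A. (2012). A converse sum of squares Lyapunov result with a degree bound. *IEEE Trans. Automat. Control* 57.

Schlosser, C., Tacchi, M. and Lazarev, A. (2024). Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

Shilnikov, L. P. (1967). On a Poincaré–Birkhoff problem. *Math. USSR Sb.* 3.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Telgarsky, M. (2017). Neural networks and rational functions. arXiv:1706.03301.

Yomdin, Y. (2008). Analytic reparametrization of semi-algebraic sets. *J. Complexity* 24.

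Zhao, Y., Zhao, T. and Gan, T. (2026). Limits of polynomial converse Lyapunov theory: Global nonexistence and exponential degree complexity. arXiv:2612.03890.

## Appendix A. Proof of Lemma 4

Here $d$ is large, and constants depend only on $n$ and $Y$. We first approximate outside a small set.

**Lemma 7.** *Let the graph of $\varphi:[0,1]^n\to[-1,1]$ have complexity at most $d$. There is a rational function of degree $\mathrm{poly}(d)$ within $e^{-d}$ of $\varphi$ outside a set of measure at most $e^{-d}$.*

*Proof:* We use induction on $n$. The case $n=0$ is trivial.

Call a function *approximable* if, for each fixed exponent $a$, a rational function of degree $\mathrm{poly}(d)$ is within $e^{-d^a}$ of it outside a set of measure $e^{-d^a}$. All such bounds below are uniform over the functions considered.

Suppose each factor is approximable and bounded by $e^{\mathrm{poly}(d)}$. Then a sum of $\mathrm{poly}(d)$ products of $\mathrm{poly}(d)$ factors is approximable. Indeed, degrees and exceptional measures add, while errors are multiplied by at most $e^{\mathrm{poly}(d)}$.

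Write $x=(z,t)$ with $t\in[0,1]$. By induction, any function of $z$ with values in $[-1,1]$ and a graph of complexity $\mathrm{poly}(d)$ is approximable.

*Indicator functions.* Newman (1964) gives rational functions $r_j$ of degree $O(j)$ with $|r_j(s)-|s||\le3e^{-\sqrt j}$ on $[-1,1]$, for large $j$. Let $p$ be a nonzero polynomial of degree $\mathrm{poly}(d)$, normalized as in (F3). The functions $r_j(p)/p$ and the first inequality in (2) show that $\operatorname{sign}p$ is approximable.

The indicator of a set of complexity $\mathrm{poly}(d)$ is almost everywhere a sum, over $\mathrm{poly}(d)$ sign conditions, of products $\prod_l\frac12(1\pm\operatorname{sign}p_l)$. So it is approximable too.

*An algebraic equation.* The graph of $\varphi$ has empty interior. It therefore lies in the zero set of the product of the nonzero polynomials that describe it. Let $p(x,y)$ be the square-free part of this product. Its degree is at most $d^2$, and its degree $e$ in $y$ is positive.

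Normalize $p$ so that its maximum modulus on $[0,1]^n\times[2,3]$ is $1$, attained at $y=y_0$. The function $g=1/(y_0-\varphi)$ takes values in $[\frac14,1]$ and is a root of
$$\tilde p(x,w)=w^e\,p(x,y_0-1/w)=p_0(x)w^e+\cdots,\qquad p_0=p(\cdot,y_0).$$
We have $\max|p_0|=1$ on the cube, and all coefficients of $\tilde p$ are at most $e^{\mathrm{poly}(d)}$. The discriminant $\Delta(x)$ of $\tilde p$ in $w$ is a nonzero polynomial, because $p$ is square-free. Since $\varphi=y_0-1/g$, it suffices to approximate $g$.

*Singular points.* If $(p_0\Delta)(z,\cdot)\not\equiv0$, let $\Theta(z)\subset[0,1]$ consist of the points $0$ and $1$, the discontinuities of $g(z,\cdot)$, and the real parts in $[0,1]$ of the complex zeros of $(p_0\Delta)(z,\cdot)$. The remaining $z$ form a null set, and for them we put $\Theta(z)=\{0,1\}$. Each $\Theta(z)$ is finite. By (F2), the set $\Theta=\{(z,t):t\in\Theta(z)\}$ has complexity $\mathrm{poly}(d)$.

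Close the family of polynomials describing $\Theta$ under $\partial_t$. By Thom's lemma, each sign condition of this family meets each line $z=\text{const}$ in a connected set. A sign condition contained in $\Theta$ is therefore the graph of a partial function of $z$. Extend these functions by $0$. We obtain
$$\Theta(z)=\{\vartheta_1(z),\dots,\vartheta_M(z)\},$$
where $M=\mathrm{poly}(d)$ and each $\vartheta_i$ has a graph of complexity $\mathrm{poly}(d)$.

*Subdivision.* Put $\rho_j=(8/9)^j$ for $1\le j\le20d$. Let $S_{i,j,\pm}$ be the set of $(z,t)$ such that $i$ is the first index minimizing $|t-\vartheta_i(z)|$, and
$$\pm(t-\vartheta_i(z))\in[\rho_j,\tfrac98\rho_j).$$
These sets are disjoint and have complexity $\mathrm{poly}(d)$. They cover the cube except for measure at most $2Me^{-2d}$. By (2), discarding a further measure $e^{-2d}$ ensures that $|p_0(x)|\ge e^{-\mathrm{poly}(d)}$ and $\Delta(x)\neq0$.

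Take a remaining point $(z,t)\in S_{i,j,\pm}$, and put $s=|t-\vartheta_i(z)|$. The open complex disc of radius $s$ about $t$ contains no zero of $(p_0\Delta)(z,\cdot)$. The function $g(z,\cdot)$ is continuous on its real diameter. Hence it extends to the disc as one holomorphic root of $\tilde p$.

For $|\zeta-t|\le s/2$, factoring $p_0(z,\cdot)$ gives $|p_0(z,\zeta)|\ge2^{-d^2}|p_0(z,t)|$. Cauchy's bound on roots then gives $|g(z,\zeta)|\le e^{\mathrm{poly}(d)}$.

*Interpolation.* Let $c_0,\dots,c_N$ be equally spaced in $[\rho_j,\frac98\rho_j]$, with Lagrange polynomials $\ell_0,\dots,\ell_N$. Extend $g$ by zero outside the cube, and put
$$I_{i,j,\pm}(z,t)=\sum_{l=0}^Ng\big(z,\vartheta_i(z)\pm c_l\big)\,\ell_l\big(\pm(t-\vartheta_i(z))\big).$$
At the point considered above, the nodes $\vartheta_i(z)\pm c_l$ lie within $s/8$ of $t$. Cauchy's estimate on discs of radius $3s/8$ bounds the interpolation error by $e^{\mathrm{poly}(d)}3^{-N}$. This is at most $e^{-2d}$ for some $N=\mathrm{poly}(d)$.

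The coefficients of the $\ell_l$ are at most $e^{\mathrm{poly}(d)}$. The functions $\vartheta_i(z)$ and $g(z,\vartheta_i(z)\pm c_l)$ are approximable by induction. Therefore
$$\sum_{i,j,\pm}\mathbf 1_{S_{i,j,\pm}}\,I_{i,j,\pm}$$
is approximable. We obtain a rational function $r$ of degree $\mathrm{poly}(d)$ within $2e^{-2d}$ of $g$ outside a set of measure $(2M+2)e^{-2d}$. Since $g\ge\frac14$, the function $y_0-1/r$ satisfies the lemma. $\square$

*Proof of Lemma 4:* Rescale $Y$ to $[0,1]^n$. Apply Lemma 7 to $\tilde\varphi/3$, with $d^2$ in place of $d$. This gives polynomials $p_1,p_2$ of degree $\mathrm{poly}(d)$ with $|p_1/p_2-\tilde\varphi|\le\varepsilon$ outside a set $\Xi$ of measure at most $e^{-d^2}$. Normalize so that $\max_Y|p_2|=1$.

Put $\rho=e^{-2d}$ and $Y_x=(1-\rho)x+[0,\rho]^n$. This cube contains $x$ and lies in $Y$. Define
$$Q(x)=\rho^{-n}\int_{Y_x}p_2^2,\qquad\Phi(x)=\rho^{-n}\int_{Y_x}p_1p_2.$$
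Both are polynomials in $x$ of degree $\mathrm{poly}(d)$, and $Q\le1$. By the first inequality in (2), $|p_2|\ge e^{-\mathrm{poly}(d)}$ on at least half of $Y_x$. Hence $Q\ge e^{-\mathrm{poly}(d)}$.

Fix $x$ and consider the polynomial $h=p_1-\varphi(x)p_2$. By hypothesis, $|h|\le2\varepsilon|p_2|$ on $Y_x\setminus\Xi$. The second inequality in (2), rescaled to $Y_x$, gives
$$\int_{Y_x\cap\Xi}h^2\le\mathrm{poly}(d)\,\rho^{-n}e^{-d^2}\int_{Y_x}h^2\le\frac12\int_{Y_x}h^2.$$
Consequently $\int_{Y_x}h^2\le8\varepsilon^2\int_{Y_x}p_2^2$. By the Cauchy–Schwarz inequality,
$$|\Phi(x)-\varphi(x)Q(x)|=\rho^{-n}\Big|\int_{Y_x}h\,p_2\Big|\le\sqrt8\,\varepsilon\,Q(x)\le3\varepsilon\,Q(x).\qquad\square$$
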